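\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Open Logic Programs, New Individuals and Finite Completions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\crd}{\models^{c}}
\newcommand{\skp}{\models^{s}}
\newcommand{\fcrd}{\models^{c}_{\mathrm{fin}}}
\newcommand{\fskp}{\models^{s}_{\mathrm{fin}}}
\newcommand{\comp}{\mathsf{Comp}}
\newcommand{\tup}[1]{\langle #1 \rangle}
\newcommand{\lm}{\mathrm{lm}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pr}[1]{\mathit{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
An open logic program is completed by adding rules for its open
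predicates, possibly over new individuals and functions.  The known
reductions of open inference to abduction and answer set programming
rely on infinite completions, although the specifications being
modelled are finite.  We ask whether finite completions are enough.
The obstacle is that a completion cannot define auxiliary predicates.

We prove that every countably infinite structure in a finite
relational vocabulary is isomorphic to a stable model of a finite
normal program with no auxiliary predicates.  One constant and one
function symbol, of any prescribed positive arity, suffice.  Hence,
for finite function-free open programs, and queries that do not
mention the new symbols, credulous and skeptical open inference are
determined by the finite completions, provided that one new function
symbol of positive arity is available.  This fails if the new symbols
are infinitely many constants, and it fails if the given program may
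contain function symbols.
\end{abstract}

\section{Introduction}

Open logic programs \cite{Bo01,Bo02} model specifications with missing
parts, such as a security policy whose subpolicies have not been
written yet.  An open program $\tup{P,F,O}$ may be completed with any
rules whose heads are built on the open predicates $O$, and these
rules may draw new constant and function symbols from $F$.  Skeptical
open inference asks whether a property holds in all the stable models
of all the completions.  Credulous open inference is its dual.

Bonatti \cite{Bo02} relates these inferences to abduction and to
answer set programming (ASP) through a representation lemma, which
trades the added rules for ground facts.  The price is that a finite
completion may become infinite.  The opposite trade matters for
verification.  Nobody will ever write an infinite subpolicy, so a
counterexample that needs infinitely many rules is a false alarm.
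\emph{Can every counterexample be produced by finitely many rules?}
As far as we know, this question has not been considered.

There are reasons to expect a negative answer.  In ASP, an arbitrary
extension of $p$ is generated by $p(x)\leftarrow\neg\bar p(x)$ and
$\bar p(x)\leftarrow\neg p(x)$, but a completion cannot define the
auxiliary predicate $\bar p$.  Writing $p(f(x))$ for $\bar p(x)$ does
not solve the problem, because the terms $f(x)$ are individuals too,
and $P$ and the query see them.  Moreover, a first-order sentence may
have models but no computable ones.  So the individuals described by a
finite completion must also serve as its working memory, without any
visible change in the structure that they form.

We shall see that this can always be arranged.  Our results are as
follows.
\begin{itemize}
\item
Every countably infinite structure in a finite relational vocabulary
is isomorphic to a stable model of a finite normal program that uses
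only the predicates of that vocabulary, a constant and one function
symbol (Theorem~\ref{thm:main}).  The function symbol may be unary.

\item
If $P$ is finite and function-free, $O$ is finite, and $F$ is
countable and contains a symbol of positive arity, then finite and
arbitrary completions have the same stable models up to isomorphism
(Theorem~\ref{thm:repr}).  Thus they support the same credulous and
skeptical conclusions in the vocabulary of $P$ and $O$.

\item
These limits are sharp.  Among countable sets $F$, the two kinds of
completions can be told apart by a function-free program exactly when
$F$ is an infinite set of constants (Corollary~\ref{cor:dich}).  One
definite program with a unary function symbol tells them apart for
every countable $F$ (Proposition~\ref{pro:fun}).
\end{itemize}

The classical finiteness theorems in this area depend on additional
predicates.  This is so for the finite axiomatizations of Kleene
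\cite{Kl52} and of Craig and Vaught \cite{CV58}, for the computational
completeness of Horn clauses over a given Herbrand domain \cite{AN78},
and for the representation of the paths of recursive trees by the
stable models of finite programs \cite{MNR94}.  The need for such
predicates motivates predicate invention in inductive logic
programming \cite{Mu94}.  Open answer set programming \cite{HNV08}
obtains arbitrary extensions from special choice rules.  We use
neither device, and exploit instead the freedom to name the
individuals.  The idea of recording information by permuting the
elements of a structure is due to Knight \cite{Kn86}.  There the
information is recovered by an oracle machine with unlimited work
space, whereas here it must be recovered by rules that have none.  Our
case analysis for unary symbols is akin to that of Braunfeld and
Laskowski \cite{BL21}, and one of the cases uses a theorem of
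Laskowski and Terry \cite{LT20}.

Section~\ref{sec:prel} fixes the terminology.  Section~\ref{sec:read}
develops a method for programming without auxiliary predicates and
applies it to function symbols of arity at least two.  The harder case
of a unary symbol occupies Section~\ref{sec:unary}.  We return to open
programs in Section~\ref{sec:open} and conclude in
Section~\ref{sec:conc}.

\section{Preliminaries}
\label{sec:prel}

A \emph{program} is a possibly infinite set of normal rules.  There
are no built-in predicates and, as in \cite{Bo02}, rules need not be
range-restricted.  The \emph{domain} of a program is the set of ground
terms built from its symbols.  A set $M$ of ground atoms is a
\emph{stable model} of $P$ if $M=\lm(P^M)$, where $P^M$ is the reduct
of the ground instantiation of $P$ and $\lm$ denotes the least model
\cite{GL88}.  Distinct stable models of a program are incomparable
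under inclusion.  A function symbol is \emph{proper} if its arity is
positive, and a program is \emph{function-free} if it contains no
proper function symbol.

In an \emph{open program} $\tup{P,F,O}$, $P$ is a program, $O$ is a
set of predicates, and the members of $F$ are constant and function
symbols foreign to $P$.  We always assume that $P$ is finite and
contains a constant, that $O$ is finite, and that $F$ is countable.
The set $\comp(P,F,O)$ of \emph{completions} consists of the programs
$P'\supseteq P$ such that all the constant and function symbols of
$P'$ come from $P$ or $F$, and each rule of $P'\setminus P$ has its
head predicate in $O$.

A \emph{query} is a first-order sentence over the symbols of $P$ and
$O$.  It is evaluated in a stable model of $P'$ with quantifiers
ranging over the domain of $P'$.  Isomorphisms between stable models
are bijections between the domains that preserve the predicates and
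fix the constants of $P$.

\begin{definition}
We write $\tup{P,F,O}\crd Q$ if $Q$ holds in some stable model of some
completion, and $\tup{P,F,O}\skp Q$ if it holds in every stable model
of every completion \cite{Bo01}.  The relations $\fcrd$ and $\fskp$
are obtained by admitting only the completions with finitely many
rules.
\end{definition}

A tuple is \emph{plain} if it has no repeated entries.  An
\emph{array} is an infinite set of pairwise disjoint plain tuples of
the same length.  If a set of nonempty tuples has no infinite pairwise
disjoint subset, then some finite set meets all of its members: take
the entries of a maximal pairwise disjoint subset.

\section{Finite programs and countable structures}
\label{sec:read}

In this section and the next, $L$ is a finite set of predicates of
arity at most $r$, where $r\geq 2$.  Predicates of arity 0 can be
defined by facts and will be ignored.  The signature $\Sigma$ consists
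of $\kappa\geq 1$ constants and one proper function symbol $f$.  Its
ground terms form the set $H$, over which all programs are
instantiated.  We fix an $L$-structure $\D$ with a countably infinite
domain $D$, in which the $\kappa$ constants denote distinct elements.

A \emph{naming} is a bijection $\nu:H\to D$ that maps each constant to
its denotation.  It determines the interpretation
\[
N=\{\,p(\vec t\,)\mid \D\models p(\nu\vec t\,)\,\}.
\]
Our goal is a naming for which $N$ is a stable model of a finite
program over $L$ and $\Sigma$.  Once a naming is fixed, we identify
elements with their names.  In particular, the parameters of a formula
become ground terms.

\begin{remark}\label{rem:fill}
Suppose that we are given pairwise disjoint plain tuples of terms,
called \emph{slots}, that omit the constants and infinitely many other
terms.  Suppose also that each slot is assigned an array of tuples
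over $D$ of its own length.  Then some naming fills every slot with a
member of its array.  Indeed, fill the slots one at a time, avoiding
the denotations of the constants and the finitely many elements
already used or set aside, and set one more element aside at each
step.  Then match the remaining terms with the remaining elements.
\end{remark}

Fix a naming.  Call a finite program $R$ over $L$ and $\Sigma$
\emph{sound} if $N$ is a model of $R$, so that $\lm(R^N)\subseteq N$.
Finite unions of sound programs are sound.  The next notion describes
the relations that we may use in rule bodies as if we had predicates
for them.

\begin{definition}
A relation $S\subseteq H^n$ is \emph{readable} if there are a sound
program $R$ and finitely many \emph{defining rules}
$S(\vec t\,)\leftarrow B$, where $B$ is a conjunction of $L$-literals,
such that:
\begin{enumerate}
\item each ground instance whose body is true in $N$ has its head
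tuple in $S$;
\item each tuple in $S$ is the head tuple of a ground instance whose
body is true in $N$ and has all its positive atoms in $\lm(R^N)$.
\end{enumerate}
A partial function is readable if its graph is.
\end{definition}

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item If all the $L$-relations of $N$ are readable, then $N$ is a
stable model of a finite program over $L$ and $\Sigma$.
\item Equality, finite relations, cofinite subsets of $H$ and the
complements of the $L$-relations are readable.  So is every relation
defined from readable ones by means of $\wedge$, $\vee$, $\exists$ and
$\Sigma$-terms.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $R$ collect the sound programs and the defining rules of all
the $L$-relations.  The first condition of the definition makes $R$
sound, and the second gives $N\subseteq\lm(R^N)$.

(2) Equality and finite relations are defined by facts, and the
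complement of $p$ by $S(\vec x)\leftarrow\neg p(\vec x)$.  A
definition by $\wedge$, $\vee$ and $\exists$ amounts to finitely many
nonrecursive definite rules.  Unfold their body atoms with the
defining rules in all possible ways, and take the union of the sound
programs involved.  Finally, let $T_0=H$, and let $T_{d+1}$ consist of
the terms $f(\vec t\,)$ with an argument in $T_d$.  These sets are
readable, and every cofinite set is the union of some $T_d$ and a
finite set.
\end{proof}

Recursion cannot be unfolded away.  It is still available for
relations that are already present, in coded form, among the atoms of
$N$.

\begin{definition}
A relation $S$ is \emph{stored} if
$S=\{\vec x\in\mathrm{dom}\,\delta\mid N\models\psi(\delta(\vec x))\}$
for a readable partial function $\delta$ from tuples to tuples and a
conjunction $\psi$ of $L$-literals, whose arguments may be
$\Sigma$-terms.
\end{definition}

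\begin{lemma}\label{lem:rec}
Let $S_1,\ldots,S_m$ be stored.  Suppose that they form the least
solution of a finite definite program $\Gamma$ over $\Sigma$, whose
other predicates occur only in bodies and denote readable relations.
Then $S_1,\ldots,S_m$ are readable.
\end{lemma}

\begin{proof}
Let $\delta_i$ and $\psi_i$ witness that $S_i$ is stored.  For a body
$B$ of $\Gamma$, obtain $B^*$ by replacing each atom $S_j(\vec u)$
with $\delta_j(\vec u)=\vec z,\ \psi_j(\vec z)$, for fresh variables
$\vec z$.  For each rule $S_i(\vec t\,)\leftarrow B$ of $\Gamma$ and
each positive literal $A(\vec y)$ of $\psi_i(\vec y)$, form the rule
\[
A(\vec y)\leftarrow \delta_i(\vec t\,)=\vec y,\ B^*.
\]
Unfold the $\delta_j$ and the other readable relations, add their
sound programs, and call the result $R$.

If the body of an instance of a new rule is true in $N$, then the
corresponding instance of $B$ is true.  Hence $\vec t\in S_i$, and
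$A(\vec y)$ is true.  So $R$ is sound.  By induction on derivations in
$\Gamma$, the positive atoms of $\psi_i(\delta_i(\vec x))$ are in
$\lm(R^N)$ whenever $\vec x\in S_i$.  Therefore the unfoldings of
$S_i(\vec x)\leftarrow\delta_i(\vec x)=\vec y,\ \psi_i(\vec y)$ are
defining rules for $S_i$.
\end{proof}

Call an atom $\theta(x_1,\ldots,x_k)$ with parameters from $D$ a
\emph{switch} if both $\theta$ and $\neg\theta$ have an array of
solutions.  Two slots that hold a solution of $\theta$ and a solution
of $\neg\theta$, in either order, record one bit.  Both values of the
bit can be tested with negative literals, which need no derivation.

\begin{proposition}\label{pro:binary}
If $f$ has arity at least two, then for some naming all the
$L$-relations are readable.
\end{proposition}

\begin{proof}
Fix a constant $c$ and write $\tup{u,v}$ for $f(u,v,c,\ldots,c)$.

\emph{Suppose that there is a switch} $\theta(x_1,\ldots,x_k)$.  Take
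distinct ground terms $g_{p,e,i}$ for $p\in L$, $e\in\{0,1\}$ and
$1\leq i\leq k$.  For each ground atom $p(t_1,\ldots,t_n)$, let
$\vec s_{p,e}(\vec t\,)$ be the slot whose $i$-th term is
\[
\tup{g_{p,e,i},\tup{t_1,\tup{t_2,\ldots\tup{t_n,c}\ldots}}}.
\]
Whether a term lies in a slot depends only on its symbols down to a
fixed depth.  Hence the terms outside the slots are the instances of
finitely many nonground or ground terms, and form a readable set.

By Remark~\ref{rem:fill}, some naming $\nu_0$ fills each
$\vec s_{p,1}(\vec t\,)$ with a solution of $\theta$ and each
$\vec s_{p,0}(\vec t\,)$ with a solution of $\neg\theta$.  Let
$X_p=\{\vec t\mid\D\models p(\nu_0\vec t\,)\}$.  Let $\sigma$ be the
involution of $H$ that exchanges $\vec s_{p,0}(\vec t\,)$ with
$\vec s_{p,1}(\vec t\,)$ whenever $\vec t\in X_p$, and fixes all other
terms.  Under the naming $\nu=\nu_0\sigma$,
\[
\vec t\in X_p \iff N\models\neg\theta(\vec s_{p,1}(\vec t\,)),
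\qquad
\vec t\notin X_p \iff N\models\neg\theta(\vec s_{p,0}(\vec t\,)).
\]
So the relations $X_p$ and their complements are readable, and hence so
is $\sigma$.  Since $p(\vec t\,)\in N$ iff $\sigma\vec t\in X_p$, each
$p$ is readable.

\emph{Suppose that there is no switch}, and take any naming.  Each
atom with parameters has a constant truth value on the plain tuples
that avoid some finite set.  Let $C_0=\emptyset$, and obtain $C_{i+1}$
by adding to $C_i$ such a finite set for each atom with parameters in
$C_i$.  Put $C=C_{r+1}$.  A tuple of length at most $r$ avoids
$C_{i+1}\setminus C_i$ for some $i\leq r$.  Treating its entries in
$C_i$ as parameters, we see that every permutation that fixes $C$
pointwise is an automorphism of the $L$-structure.

Call an atom with parameters in $C$ \emph{generic} if it holds of
some, equivalently all, plain tuples outside $C$.  Each $L$-relation
is the union, over finitely many generic atoms, of their instances by
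plain tuples outside $C$.  If identifying two variables of a generic
atom always yields a generic atom, then the word ``plain'' can be
dropped from this description, and Lemma~\ref{lem:closure} applies.

Otherwise it suffices to show that inequality is readable.  Let
$\theta(x_1,x_2,\ldots,x_k)$ be generic while
$\theta(x_1,x_1,x_3,\ldots,x_k)$ is not.  Take distinct ground terms
$g_2,\ldots,g_k$ deeper than every term in $C$.  Then
\[
x\neq y\iff
N\models\theta(\tup{g_2,x},\tup{g_2,y},\tup{g_3,c},\ldots,\tup{g_k,c}),
\]
so inequality is stored.  It is also the least solution of the facts
stating that terms with different top symbols differ, and of the rules
$f(\vec x)\neq f(\vec y)\leftarrow x_i\neq y_i$.  Now apply
Lemma~\ref{lem:rec}.
\end{proof}

\section{Finite programs and unary functions}
\label{sec:unary}

In this section $f$ is unary.  We identify $H$ with $\Nat$ so that the
constants are $0,\ldots,\kappa-1$ and $f(n)=n+\kappa$.

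A term now contains at most one variable, so there is no term that
addresses a bit for each pair of individuals.  Addresses must be
computed with pointers made of the relations of $\D$ itself.  The plan
is to show that $\D$ always offers enough pointers for its own
description: the fewer it offers, the simpler it is.

For a finite $A\subseteq D$, write $\vec b\equiv_A\vec b'$ if the two
tuples have the same length and the same equalities between their
entries, and satisfy the same $L$-atoms with parameters in $A$.  On
tuples of length at most $r$, this equivalence has finitely many
classes.

\begin{definition}
Let $1\leq w\leq\omega$.  A \emph{fork of width $w$ over $A$} consists
of a parameter-free $L$-atom $\varphi(\vec x,\vec y)$ in which all the
displayed variables occur, a plain tuple $\vec a$ (the \emph{handle}),
and $w$ pairs $(\vec b,\vec b')$ (the \emph{prongs}) satisfying
\[
\vec b\equiv_A\vec b',\qquad
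\D\models\varphi(\vec b,\vec a)\wedge\neg\varphi(\vec b',\vec a).
\]
The tuples in the prongs must be plain, pairwise disjoint, and
disjoint from $A$ and $\vec a$.
\end{definition}

With $A$ ranging over finite sets, $\D$ is of one of four kinds.
\begin{enumerate}
\item[I.] Over some $A$ there is no fork of width 1.
\item[II.] There are forks of width 1 over every $A$, but over some
$A$ some finite width does not occur.
\item[III.] All finite widths occur over every $A$, but over some $A$
there is no fork of width $\omega$.
\item[IV.] There are forks of width $\omega$ over every $A$.
\end{enumerate}

\begin{definition}
A \emph{star system} consists of a conjunction $\psi(\vec x,\vec y)$
of $L$-literals with parameters, and of pairwise disjoint plain tuples
called \emph{centres} $\vec c_n$ ($n\in\Nat$) and \emph{leaves}.  Each
leaf belongs to one centre, each centre has a leaf, and for every leaf
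$\vec d$ we have $\D\models\psi(\vec d,\vec c_n)$ iff $\vec d$ belongs
to $\vec c_n$.  It is a \emph{matching} if each $\vec c_n$ has exactly
one leaf $\vec d_n$.
\end{definition}

\begin{lemma}\label{lem:stars}
If $\D$ is not of kind I, it has a matching.  If it is of kind III, it
has a star system whose centres have finite but unbounded numbers of
leaves.  If it is of kind IV, it has a star system in which every
centre has infinitely many leaves.
\end{lemma}

\begin{proof}
For the three claims, choose forks $\Phi_0,\Phi_1,\ldots$, where
$\Phi_i$ has width $1$, $i+1$ and $\omega$, respectively.  Let
$\vec a_i$ be the handle of $\Phi_i$.  We take $\Phi_i$ over a set
that contains the earlier handles and the first $i$ elements of a
fixed enumeration of $D$.  After passing to a subsequence, all the
forks have the same atom $\varphi$, and each coordinate of $\vec a_i$
is either constant or injective as a function of $i$.

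Regard a prong as a single tuple $\vec d=\vec b\,\vec b'$, and let
$\chi(\vec d,\vec y)$ be
$\varphi(\vec b,\vec y)\wedge\neg\varphi(\vec b',\vec y)$.  For a
prong $\vec d$ of $\Phi_i$,
\begin{equation}\label{eq:chi}
\chi(\vec d,\vec a_i)\text{ is true, and }
\chi(\vec d,\vec a_l)\text{ is false for all }l<i.
\end{equation}
In the case of width $\omega$, thin out each fork by a diagonal
argument so that, for all $i$ and $l$, all but finitely many prongs
$\vec d$ of $\Phi_i$ give $\chi(\vec d,\vec a_l)$ the same truth value
$\lambda(i,l)$.

We choose centres and leaves in stages, finitely many at each stage.
At stage $n$, pick indices $k_n<l_n$, larger than all the earlier
ones, such that:
\begin{enumerate}
\item[(a)] $\chi(\vec d,\vec a_{k_n})\leftrightarrow
\chi(\vec d,\vec a_{l_n})$ for each leaf $\vec d$ chosen so far and,
for width $\omega$, $\lambda(l_i,k_n)=\lambda(l_i,l_n)$ for all $i<n$;
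\item[(b)] the entries of $\vec a_{k_n}$ and $\vec a_{l_n}$ at the
nonconstant coordinates are all distinct, and both these entries and
the prongs of $\Phi_{l_n}$ avoid the centres and leaves chosen so far.
\end{enumerate}
Infinitely many indices agree on the finitely many truth values in
(a), and (b) holds if $k_n$ and then $l_n$ are large enough among
them.  Let $\vec c_n$ list the entries mentioned in (b).  For finite
widths, the leaves of $\vec c_n$ are the prongs of $\Phi_{l_n}$.  For
width $\omega$, we instead give each $\vec c_i$ with $i\leq n$ one new
leaf.  This leaf is a prong of $\Phi_{l_i}$ that avoids all the
centres and leaves chosen so far, and on which $\chi$ takes the values
$\lambda(l_i,\cdot)$ at the handles with indices
$k_0,l_0,\ldots,k_n,l_n$.

With the constant coordinates as parameters,
$\chi(\vec d,\vec a_{l_n})\wedge\neg\chi(\vec d,\vec a_{k_n})$ is a
fixed formula applied to $\vec d$ and $\vec c_n$.  Let $\vec d$ be a
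leaf of $\vec c_i$.  By \eqref{eq:chi}, the formula is true if $n=i$
and false if $n<i$.  If $n>i$, it is false by the first part of (a)
when $\vec d$ was chosen before stage $n$, and by the second part
otherwise.

The formula is a disjunction of two conjunctions of literals.  For
each centre, one of the two holds for at least half of its leaves (for
infinitely many, in the case of width $\omega$).  Keep only those
leaves, and keep infinitely many centres that use the same
conjunction.
\end{proof}

With a matching we can store any partial injection, by placing leaves
and centres suitably.  To read it we must also derive it.  The next
lemma shows that every partial injection can be derived from sets,
through intermediate relations that are again partial injections.

\begin{lemma}\label{lem:zip}
There is a finite definite program $Z$ over $\Sigma$, with two unary
input predicates $U,U'$ and six defined binary predicates, that has
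the following property.  For each partial injection $h$ of $H$, the
sets $U,U'\subseteq H$ can be chosen so that the least solution of $Z$
consists of six partial injections, one of which is $h$.
\end{lemma}

\begin{proof}
In the following rules, arithmetical expressions with variables
abbreviate new variables computed by $\pr{succ}$ and $\pr{dbl}$ atoms
in the body.
\[
\begin{array}{ll}
\pr{succ}(i,i+1)\quad(i<\kappa) &
  \pr{succ}(f(x),f(y))\leftarrow\pr{succ}(x,y)\\
\pr{dbl}(0,0) &
  \pr{dbl}(x+1,y+2)\leftarrow\pr{dbl}(x,y)\\
\pr{skew}(2x+1,4x+6) &
  \pr{skew}(2x,2y)\leftarrow\pr{skew}(x,y)\\
\pr{zip}(u,u)\leftarrow U(u) &
  \pr{zip}(u,v)\leftarrow\pr{skew}(u,z),\pr{zip}(z,2v)\\
\pr{zip}'(u,u)\leftarrow U'(u) &
  \pr{zip}'(u,v)\leftarrow\pr{skew}(u,z),\pr{zip}'(z,2v)\\
\pr{out}(x,y)\leftarrow\pr{zip}(2x+1,2y+1) &
  \pr{out}(x,y)\leftarrow\pr{zip}'(2y+1,2x+1)
\end{array}
\]
Write $[x,t]=(2x+1)2^t$.  The first three lines define successor,
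doubling and the map $[x,t]\mapsto[x+1,t+1]$.  Let
$U=\{[y,y-x]\mid h(x)=y\geq x\}$.  The recursive rule for $\pr{zip}$
lowers $t$ until it reaches 0, so
\[
\pr{zip}=\{\,([x+t,t],[y,t])\mid h(x)=y\geq x,\ 0\leq t\leq y-x\,\}.
\]
This is a partial injection because $h$ is one.  Its pairs of odd
numbers are the pairs $(2x+1,2y+1)$ with $h(x)=y\geq x$.  Define $U'$
in the same way from $h^{-1}$.  Then $\pr{out}$ is the graph of $h$.
\end{proof}

\begin{lemma}\label{lem:code}
Suppose that $\D$ has a matching.  For each finite set $J$ of partial
injections of $D$, some naming makes all the members of $J$ readable.
\end{lemma}

\begin{proof}
Let $\psi,\vec c_n,\vec d_n$ be the matching.  Some literal of $\psi$
fails on infinitely many of the tuples $\vec d_{2n}\vec c_{2n+1}$, and
it holds on all the tuples $\vec d_n\vec c_n$.  So its atom is a
switch $\theta(x_1,\ldots,x_k)$.

\emph{Headers.}  By Ramsey's theorem there are a literal
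$\eta\in\{\theta,\neg\theta\}$ and an infinite sequence of distinct
elements all of whose subsequences of length $k$ satisfy $\eta$.  The
$i$-th \emph{window} of a tuple $\vec z$ is $(z_i,\ldots,z_{i+k-1})$.
For a number $\Lambda$ to be fixed below, a \emph{header} is a plain
tuple of length $\Lambda+k$ whose windows $1,\ldots,\Lambda$ satisfy
$\eta$ and whose window $\Lambda+1$ does not.  There are headers
avoiding any given finite set.  To find one, put $\Lambda+k-1$ members
of the sequence in front of a solution of $\neg\eta$, and cut out the
first window that falsifies $\eta$ together with the $\Lambda$ windows
before it.  Hence there is an array of headers.

\emph{Layout.}  We shall apply Lemma~\ref{lem:zip} to $m=|J|+1$
injections.  This will produce $6m$ injections, called \emph{links},
and $14m$ sets, called \emph{marks}: the sets $U,U'$ and the domains
and ranges of the links.  For now, only their numbers matter.  A
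\emph{block} consists of one free position, followed by
\begin{itemize}
\item a slot of length $\Lambda+k$;
\item for each mark, two slots of length $k$;
\item for each link, a \emph{centre slot} of the length of a centre,
and a \emph{home slot} and a \emph{source slot} of the length of a
leaf.
\end{itemize}
Let $\Lambda$ be $k$ plus the total length of the slots for marks and
links.  Then a block has length $K=2\Lambda+1$.  Define
$\alpha:H\to H$ by $\alpha(f^n(c))=f^{Kn}(c)$ for each constant $c$.
The block of $x$ occupies the terms $f^o(\alpha x)$, where the
\emph{offset} $o$ ranges over $0,\ldots,K-1$.  These blocks partition
$H$, and the constants are at free positions.

By Remark~\ref{rem:fill}, some naming $\nu_0$ fills every block as
follows.  The first slot holds a header.  The two slots of each mark
hold a solution of $\theta$ and one of $\neg\theta$, in this order.
The three slots of each link hold $\vec c_{2n}$, $\vec d_{2n}$ and
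$\vec d_{2n+1}$, respectively, for some $n$.

Now let the $m$ injections be $\alpha$ and the maps
$\nu_0^{-1}j\nu_0$ for $j\in J$.  This determines the links and the
marks.  Let $\sigma$ be the involution of $H$ that performs the
following exchanges and nothing else.
\begin{itemize}
\item For each mark $X$ and each $x\in X$, it exchanges the two slots
of $X$ in the block of $x$.
\item For each link $g$ and each pair with $g(x)=y$, it exchanges the
source slot of $g$ in the block of $x$ with the home slot of $g$ in
the block of $y$.
\end{itemize}
The exchanges are disjoint because links are partial injections.  We
claim that $\nu=\nu_0\sigma$ is the required naming.

\emph{Finding the blocks.}  A term $z$ is in $\alpha H$ iff
$(f(z),\ldots,f^{\Lambda+k}(z))$ is a header.  One direction is clear,
as $\sigma$ does not move headers.  For the other, let $z$ have offset
$o>0$.  If $o\leq\Lambda$, then window $\Lambda+1-o$ of the tuple is
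the last window of the header of the block, and falsifies $\eta$.  If
$o>\Lambda$, then window $\Lambda+1$ of the tuple is window
$o-\Lambda\leq\Lambda$ of the header of the next block, and satisfies
$\eta$.  In neither case is the tuple a header.  Thus $\alpha H$ is
stored.  It is the least set that contains the constants and is closed
under $f^K$, so it is readable by Lemma~\ref{lem:rec}.

\emph{Reading the blocks.}  For a mark $X$, we have $x\in X$ iff
$\neg\theta$ holds of its first slot in the block of $x$, and
$x\notin X$ iff $\neg\theta$ holds of the second.  Hence $\alpha X$
and $\alpha(H\setminus X)$ are readable.

For a link $g$, the source slot in the block of $x$ holds the leaf of
the centre in the block of $g(x)$, if $g(x)$ is defined.  Otherwise it
holds a leaf of odd index.  So $g(x)=y$ iff $\psi$ holds between this
source slot and the centre slot of $g$ in the block of $y$.  Thus
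$g^\alpha=\{(\alpha x,\alpha y)\mid g(x)=y\}$ is stored.  Now $\alpha$
is an isomorphism from $(H,f)$ to $(\alpha H,f^K)$ that fixes the
constants.  Hence each group of six relations $g^\alpha$ is the least
solution of $Z$ with $f$ replaced by $f^K$, with $U,U'$ replaced by
their images under $\alpha$, and with all variables restricted to
$\alpha H$.  By Lemma~\ref{lem:rec}, every $g^\alpha$ is readable.

\emph{Undoing the coding.}  Since $\alpha$ is itself a link, the
relation $G=\{(\alpha y,\alpha\alpha y)\mid y\in H\}$ is readable.
Every term has the form $f^o(\alpha y)$ with $o<K$, and
$\alpha(f^o(\alpha y))=f^{Ko}(\alpha\alpha y)$.  So the graph of
$\alpha$ is
\[
\bigcup_{o<K}\{\,(f^o(u),f^{Ko}(v))\mid (u,v)\in G\,\},
\]
which is readable.  It follows that the links, the marks and the
complements of the marks are readable.

The involution $\sigma$ sends $f^o(\alpha x)$ to a term
$f^{o'}(\alpha x')$, where $x'$ is $x$, $g(x)$ or $g^{-1}(x)$ for a
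link $g$.  The offset $o'$ and the choice among these alternatives
depend only on $o$ and on whether $x$ belongs to a mark determined by
$o$.  So $\sigma$ is readable.  Finally, under $\nu$ each $j\in J$
becomes $\sigma(\nu_0^{-1}j\nu_0)\sigma$, a composition of readable
maps.
\end{proof}

We can now stop keeping track of names.  Call a relation on $D$
\emph{attainable} if, for some finite set $J$ of partial injections of
$D$, it is readable under every naming that makes the members of $J$
readable.  By Lemmas~\ref{lem:code} and \ref{lem:closure}, for kinds
II--IV it suffices to show that the $L$-relations are attainable.

Partial injections and subsets of $D$ are attainable.  The closure
properties of Lemmas~\ref{lem:closure}(2) and \ref{lem:rec} carry over
to attainable relations, for definitions that use parameters but not
$f$.  Any countable set may be regarded as a subset of $D$.  If
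pairwise disjoint tuples of equal length are indexed by such a set,
then the map from indices to tuples is attainable, because each of its
coordinates is a partial injection.

One more source of recursive definitions is needed.

\begin{lemma}\label{lem:shift}
Let $q\geq 1$ and let $k_0$ be a multiple of $q$.  Put $e_k(x)=x$ for
$x<k$ and $e_k(x)=x+q$ for $x\geq k$.  Suppose that
$S\subseteq\Nat^n$ satisfies $\vec x\in S\iff e_k\vec x\in S$ for
$k=k_0,k_0+q,\ldots,k_0+nq$.  Then $S$ is the least solution of a
finite definite program whose only predicate is $S$, and whose terms
are numerals and expressions $x+k$ with $k$ a multiple of $q$.
\end{lemma}

\begin{proof}
List as facts the tuples of $S$ whose entries are below $k_0+(n+1)q$.
For each of the $n+1$ values of $k$, add all the rules
$S(\vec t\,')\leftarrow S(\vec t\,)$ in which, for each $i$, either
$t_i=t'_i$ is a numeral below $k$, or $t_i=x_i+k$ and $t'_i=x_i+k+q$.
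Then $S$ is closed under the rules.  Any other tuple of $S$ avoids one
of the $n+1$ intervals $[k,k+q)$ and has an entry above it.  So it is
the image under $e_k$ of a tuple of $S$ with a smaller sum, and it is
derived by induction.
\end{proof}

For kinds II--IV we identify $D$ with $\Nat$ by a fixed enumeration,
unrelated to any naming.  Its successor function is an injection, and
so is attainable.

\begin{lemma}\label{lem:att}
Suppose that $\D$ is not of kind I.
\begin{enumerate}
\item Let $\xi$ be an $L$-literal with parameters and, for
$1\leq i\leq n$, let $\rho_i(0),\rho_i(1),\ldots$ be pairwise disjoint
tuples.  If membership in
$S=\{\vec\ell\mid\D\models\xi(\rho_1(\ell_1),\ldots,\rho_n(\ell_n))\}$
depends only on the relations $<$ and $=$ among the $\ell_i$, then $S$
is attainable.
\item Inequality is attainable.
\item For kind III, every finite-to-one partial function on $D$ is
attainable.  For kind IV, every partial function on $D$ is attainable.
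\end{enumerate}
\end{lemma}

\begin{proof}
(1) The maps $\rho_i$ are attainable, and they make $S$ stored.  Apply
Lemma~\ref{lem:shift} with $q=1$ and $k_0=0$, express its terms
through the successor function, and apply Lemma~\ref{lem:rec}.

(2) By Ramsey's theorem, we may thin out and renumber a matching so
that the value of each literal of $\psi(\vec d_i,\vec c_l)$ depends
only on whether $i<l$, $i=l$ or $i>l$.  By (1), the set of pairs
$(i,l)$ on which a given literal fails is attainable.  Inequality is
the union of these sets.

(3) Take the star system of Lemma~\ref{lem:stars}, and let $\pr{own}$
map each leaf to the index of its centre.  Its graph is stored, by
means of $\psi$.  Enumerate the leaves of each centre, let
$\pr{first}(n)$ be the first leaf of $\vec c_n$, and let $\pr{next}$
map each leaf to the next leaf of the same centre, if any.  These two
maps are partial injections, and $\pr{own}$ is the least solution of
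\[
\pr{own}(d,n)\leftarrow\pr{first}(n,d),\qquad
\pr{own}(d',n)\leftarrow\pr{next}(d,d'),\pr{own}(d,n).
\]
So $\pr{own}$ is attainable.  Given a function $h$ as in the
statement, assign to the elements $y$ of its range distinct indices
$n_y$ such that $\vec c_{n_y}$ has at least $|h^{-1}(y)|$ leaves.  Let
$j$ inject each $h^{-1}(y)$ into those leaves, and let $j'(n_y)=y$.
Then $j$ and $j'$ are partial injections and
$h=j'\circ\pr{own}\circ j$.
\end{proof}

A relation has \emph{bounded degree} if the number of its tuples that
contain any one element is bounded.  For kind II we use the following
result.  In the terminology of its authors, a structure with uniformly
bounded arrays is mutually algebraic (see Definition~2.3 and
Theorem~2.1 of their paper for these notions).

\begin{theorem}[Laskowski and Terry \cite{LT20}]\label{thm:LT}
Suppose that there are integers $m,t$ such that, for each $k\leq r$
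and each finite $B\subseteq D$, at most $t$ complete quantifier-free
$k$-types over $B$ have $m$ pairwise disjoint realizations in $\D$.
Then each atom $p(\vec x)$ is equivalent in $\D$ to a Boolean
combination of conditions $S(\vec z)$, where $\vec z$ is a subtuple of
$\vec x$ and $S$ has bounded degree.
\end{theorem}

\begin{proposition}\label{pro:unary}
If $f$ is unary, then for some naming $N$ is a stable model of a
finite program over $L$ and $\Sigma$.
\end{proposition}

\begin{proof}
\emph{Kind I.}  Suppose that there is no fork of width 1 over $A$.
Let $C\supseteq A$ be a finite set that contains the denotations of
the constants and all the finite $\equiv_A$-classes of elements.  Then
$D\setminus C$ splits into $u\geq 1$ infinite classes.  The value of a
ground atom does not change if an element outside $C$ is replaced by
one of the same class that does not occur in the atom, since otherwise
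we would have a fork.  Consequently, any injection that fixes $C$
pointwise and maps each class into itself preserves the values of all
atoms.  Indeed, we can pass from a tuple to its image by such
replacements, going through elements that occur in neither.

Let $q=\kappa u$, and enlarge $C$ so that $k_0=|C|$ is a multiple of
$q$.  Name the elements of $C$ by $0,\ldots,k_0-1$, respecting the
constants.  Name the $u$ classes by the residue classes modulo $u$ of
the remaining numbers.  Lemma~\ref{lem:shift} then applies to each
$L$-relation.  Its terms are $\Sigma$-terms, as $x+q=f^u(x)$.  So $N$
is the least model of a finite definite program.

\emph{Kind II.}  Suppose that there is no fork of finite width $w$
over $A$.  Let $t$ be the number of $\equiv_A$-classes of tuples of
length at most $r$, and let $m=t(r+1)w+|A|$.  A type over $B$ with $m$
pairwise disjoint realizations has $(r+1)w$ of them that avoid $A$ and
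lie in one $\equiv_A$-class.  Assign that class to the type.

Suppose that two distinct types receive the same class.  Their
realizations avoid $B$, because a type that contains $x_i=b$ has no
two disjoint realizations.  They also have the same equalities between
their entries.  So the types differ on an $L$-atom with parameters in
$B$.  Choose $w$ of the selected realizations of one type.  They meet
at most $rw$ of the selected realizations of the other, so we can
choose $w$ of the latter disjoint from them.  After deleting repeated
entries and entries that the atom does not use, we obtain a fork of
width $w$ over $A$, a contradiction.  Hence Theorem~\ref{thm:LT}
applies.

It remains to show that a relation of bounded degree and its
complement are attainable.  By greedy colouring, the relation is a
finite union of sets of pairwise disjoint tuples.  Such a set has the
form $\{(x,j_2x,\ldots,j_kx)\mid x\in X\}$, where the $j_i$ are
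injections with domain $X$, so it is attainable.  Its complement is
defined by
\[
x_1\notin X\ \vee\ \bigvee_i\exists y\,(j_i(x_1)=y\wedge y\neq x_i),
\]
and is attainable by Lemma~\ref{lem:att}(2).

\emph{Kind III.}  Suppose that there is no fork of width $\omega$ over
$A_0$, and write $\equiv$ for $\equiv_{A_0}$.  All tuples of elements
in this part have length at most $r$.

For each finite $B\supseteq A_0$ there is a finite $B'\supseteq B$
such that $\equiv$ implies $\equiv_B$ on the tuples that avoid $B'$.
To see this, split a $\equiv$-class into two parts according to the
value of an atom with parameters in $B$.  If both parts had infinite
pairwise disjoint subsets, we could pick disjoint tuples outside $B$
from them alternately.  Deleting repeated and unused entries would
give a fork of width $\omega$.  So some finite set meets all the
members of one part.  Obtain $B'$ by adding to $B$ one such set for
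each class and each atom.

Choose finite sets $A_0\subseteq A_1\subseteq\cdots$ with union $D$
and with $A_{n+1}\supseteq A_n'$.  The \emph{level} of $x$ is the
least $n$ with $x\in A_n$.  The level function is finite-to-one, hence
attainable.  Write $\vec a\ll\vec b$ if each level in $\vec b$ exceeds
each level in $\vec a$ by at least two.  If $n$ is the greatest level
in $\vec a$, then such a $\vec b$ avoids $A_{n+1}$.  Therefore
\begin{equation}\label{eq:far}
\vec a\ll\vec b,\quad \vec a\ll\vec b',\quad \vec b\equiv\vec b'
\qquad\text{imply}\qquad \vec a\,\vec b\equiv\vec a\,\vec b'.
\end{equation}

A \emph{cluster} is a nonempty tuple whose levels form an interval of
$\Nat$.  The \emph{colour} of a cluster $\vec a$ is the set of pairs
of $\equiv$-classes $([\vec b\,],[\vec a\,\vec b\,])$, where
$\vec a\ll\vec b$, $|\vec a\,\vec b\,|\leq r$, and $\vec b$ may be
empty.  There are finitely many colours, and each is a partial
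function by \eqref{eq:far}.  By induction from the last cluster to the
first, we obtain:
\begin{enumerate}
\item[($*$)] For clusters $\vec a_1\ll\cdots\ll\vec a_n$, the
$\equiv$-class of $\vec a_1\cdots\vec a_n$ depends only on the
sequence of their colours.
\end{enumerate}

Call a colour \emph{recurrent} if it has clusters of arbitrarily large
least level.  Fix $n_0$ such that all the clusters with least level
above $n_0$ have recurrent colours.  Call these clusters \emph{high},
and the finitely many others \emph{low}.  Order the recurrent colours
arbitrarily.  For each $\ell\in\Nat$ and each recurrent $\gamma$,
choose a cluster $\rho_\gamma(\ell)$ of colour $\gamma$.  Make the
choices in the lexicographic order of the pairs $(\ell,\gamma)$, so
that each chosen cluster lies $\ll$-above the previous ones and all
the low clusters.

Every tuple splits uniquely into clusters that form a $\ll$-chain.
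Its \emph{shape} records the corresponding partition of its positions,
the low clusters themselves, and the colours
$\gamma_1,\ldots,\gamma_n$ of the high ones, each with its positions.
The shape does not record how the high clusters are ordered by level.
There are finitely many shapes.

Fix $p\in L$ and the shape of some tuple of the arity of $p$.  Let
$S(\ell_1,\ldots,\ell_n)$ say that $p$ holds when the low clusters and
the clusters $\rho_{\gamma_i}(\ell_i)$ are put in their positions.
The distinct clusters involved form a $\ll$-chain, whose order and
repetitions depend only on the relations $<$ and $=$ among the
$\ell_i$.  By ($*$) and Lemma~\ref{lem:att}(1), $S$ is attainable.  By
($*$) again, if $\vec x$ has the given shape and its high clusters
have least levels $\ell_1,\ldots,\ell_n$, then $p(\vec x)$ holds iff
$S(\vec\ell\,)$ does.

It remains to show that this condition on $\vec x$ and $\vec\ell$ is
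attainable.  Regard the high clusters of a given colour as a countable
set of indices.  The maps that send such a cluster to its $i$-th entry
and to its least level are finite-to-one, hence attainable.  So is,
therefore, the relation ``$\vec z$ is a high cluster of colour
$\gamma$ with least level $\ell$''.  Low clusters are given by
parameters.  The only further requirement is that entries in different
clusters have neither equal nor adjacent levels.  This is expressed by
the level function, successor and inequality.  Taking the union over
all shapes, we find that $p$ is attainable.

\emph{Kind IV.}  Index the tuples of an $L$-relation $p$ by a subset
of $D$, and let $h_i$ map an index to the $i$-th entry of its tuple.
Then $p(\vec x)$ is equivalent to $\exists z\bigwedge_i h_i(z)=x_i$,
which is attainable by Lemma~\ref{lem:att}(3).
\end{proof}

Propositions~\ref{pro:binary} and \ref{pro:unary}, with
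Lemma~\ref{lem:closure}(1), yield our main result.

\begin{theorem}\label{thm:main}
Let $L$ be a finite set of predicates, and let $\Sigma$ consist of one
proper function symbol and finitely many constants, at least one.
Every countably infinite $L$-structure in which the constants denote
distinct elements is isomorphic, by a map that respects the constants,
to a stable model of a finite normal program over $L$ and $\Sigma$,
instantiated over all ground $\Sigma$-terms.
\end{theorem}

\begin{example}
Every countably infinite graph is isomorphic to a stable model of a
finite program whose only symbols are $\pr{edge}$, $0$ and $s$.  The
same holds for every countably infinite linear order, and for every
countable model of set theory, with their own binary predicate in
place of $\pr{edge}$.
\end{example}

\section{Open programs and finite completions}
\label{sec:open}

We can now prove a converse of the representation lemma
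\cite[Lemma~3.1]{Bo02}.

\begin{theorem}\label{thm:repr}
Let $\tup{P,F,O}$ be an open program with $P$ function-free, and let
$M$ be a stable model of some $P'\in\comp(P,F,O)$.
\begin{enumerate}
\item If the domain of $P'$ is finite, then $M$ is a stable model of a
finite member of $\comp(P,F,O)$ with the same domain.
\item If the domain of $P'$ is infinite, then for every proper
function symbol $f$, $M$ is isomorphic to a stable model of a finite
member of $\comp(P,\{f\},O)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $O$ is empty, then $P'=P$ and there is nothing to prove.
Otherwise, any symbol can be brought into a completion by a vacuous
rule $A\leftarrow A,B$, where $A$ is an open atom and the atom $B$
contains the symbol.

Let $E$ be the set of open atoms in $M$, and instantiate $P$ over the
domain of $P'$.  The set $M$ is closed under $P^M$, and each atom of
$M\setminus E$ is derived in $(P')^M$ by a rule of $P^M$.  By
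induction on derivations,
\begin{equation}\label{eq:facts}
M=\lm(P^M\cup E).
\end{equation}
For (1), take $P\cup E$ together with vacuous rules for the constants
of $P'$.

For (2), let $\Sigma$ consist of $f$ and the constants of $P$.  Apply
Theorem~\ref{thm:main} to the $O$-structure that $E$ defines on the
domain of $P'$.  We obtain a naming $\nu$ and a finite program $R$.
Let $M_1$ and $E_1$ be the preimages of $M$ and $E$ under $\nu$.
Since $P$ is function-free and $\nu$ fixes its constants, $\nu$
induces a bijection between the two ground instantiations of $P$.  So
\eqref{eq:facts} gives $M_1=\lm(P^{M_1}\cup E_1)$.  All the predicates
of $R$ are open, so $\lm(R^{M_1})=\lm(R^{E_1})=E_1$.

Thus $M_1$ is closed under $(P\cup R)^{M_1}$, while the least model of
this program contains $E_1$ and hence $M_1$.  Therefore $M_1$ is a
stable model of $P\cup R$, extended if necessary with a vacuous rule
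for $f$.
\end{proof}

The function symbol cannot be replaced by any supply of constants.

\begin{example}\label{ex:const}
Let $P=\{d(a)\}$ and $O=\{<\}$, and let $F$ be an infinite set of
constants.  Let $Q$ say that $<$ is a strict linear order with no last
element.  A completion by infinitely many facts shows that
$\tup{P,F,O}\crd Q$.  Finite completions have finite domains, so
$\tup{P,F,O}\not\fcrd Q$.
\end{example}

\begin{corollary}\label{cor:dich}
For a countable set $F$, the following are equivalent.
\begin{enumerate}
\item For all open programs $\tup{P,F,O}$ with $P$ function-free, and
on all queries, $\crd$ coincides with $\fcrd$ and $\skp$ coincides
with $\fskp$.
\item $F$ is finite or contains a proper function symbol.
\end{enumerate}
\end{corollary}

\begin{proof}
If (2) fails, use Example~\ref{ex:const}.  If (2) holds, then either
all the completions have finite domains or $F$ contains a proper
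function symbol.  In both cases Theorem~\ref{thm:repr} applies, and
queries are invariant under isomorphism.
\end{proof}

Theorem~\ref{thm:repr} also has an abductive reading.  An \emph{open
generalized stable model} of an abduction framework $\tup{T,A}$ is a
stable model of $T\cup E$, where $E$ consists of ground facts for the
abducible predicates $A$ and may use a countable set $Sk$ of skolem
constants \cite{Bo02}.  Such a program belongs to $\comp(T,Sk,A)$.

\begin{corollary}
Let $T$ be a finite function-free program with a constant, and let $A$
be finite.  Each open generalized stable model of $\tup{T,A}$ given by
an infinite set $E$ is isomorphic to a stable model of $T\cup R$,
where $R$ is a finite set of rules with abducible heads that uses one
new unary function symbol and no skolem constants.
\end{corollary}

Finally, we show that $P$ must be function-free.  A program with
function symbols can fix the names of infinitely many individuals, and
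then no choice of $F$ helps.

\begin{proposition}\label{pro:fun}
There are a finite definite program $P$ over $0$ and $s$, a unary
predicate $p$ and a query $Q$ such that, for every countable $F$, we
have $\tup{P,F,\{p\}}\crd Q$ and $\tup{P,F,\{p\}}\not\fcrd Q$.
\end{proposition}

\begin{proof}
Let $P$ be
\[
\begin{array}{ll}
\pr{nat}(0) & \pr{nat}(s(x))\leftarrow\pr{nat}(x)\\
\pr{add}(x,0,x)\leftarrow\pr{nat}(x) &
  \pr{add}(x,s(y),s(z))\leftarrow\pr{add}(x,y,z)\\
\pr{mul}(x,0,0)\leftarrow\pr{nat}(x) &
  \pr{mul}(x,s(y),u)\leftarrow\pr{mul}(x,y,z),\pr{add}(z,x,u).
\end{array}
\]
In every stable model of a completion, the atoms that are not open
form the standard model $B$ of arithmetic.  Up to a renaming of the
new symbols, the finite completions for all choices of $F$ can be
listed effectively as $P_0,P_1,\ldots$.  Let $\mathcal S_e$ consist of
the sets $X\subseteq\Nat$ such that $B\cup\{p(n)\mid n\in X\}$ is a
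stable model of $P_e$.  The relation $X\in\mathcal S_e$ is
arithmetical in $X$ and $e$.  Hence there is a query $Q$ saying that
the extension of $p$ is contained in $\pr{nat}$ and belongs to no
$\mathcal S_e$.  No stable model of a finite completion satisfies $Q$.

Each $\mathcal S_e$ is an antichain under inclusion, so it contains at
most one member of any chain.  The Dedekind cuts of an enumeration of
the rationals form an uncountable chain of subsets of $\Nat$.  So some
$X$ belongs to no $\mathcal S_e$, and $Q$ holds in the stable model of
$P\cup\{p(n)\mid n\in X\}$.
\end{proof}

The same chain argument shows that ``isomorphic to'' cannot be
replaced by ``equal to'' in Theorem~\ref{thm:main}.

\section{Summary and Conclusions}
\label{sec:conc}

Up to isomorphism, finite normal programs need no auxiliary predicates
to produce any given countably infinite relational structure of finite
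vocabulary as a stable model, and a successor function is enough
(Theorem~\ref{thm:main}).  For finite function-free open programs,
this complements the representation lemma of \cite{Bo02}: infinitely
many facts about new individuals can be traded back for finitely many
rules and one new function symbol (Theorem~\ref{thm:repr}).  When such
a symbol is allowed, skeptical open inference raises no false alarms
on queries in the vocabulary of $P$ and $O$.  It may raise them if the
new symbols are infinitely many constants (Example~\ref{ex:const}), or
if the specification itself contains function symbols
(Proposition~\ref{pro:fun}).

The finite completions that we construct have the intended model among
their stable models, and in general they have others as well.  This is
unavoidable, as there are countably many finite programs and
uncountably many isomorphism types.  For this reason, our results do
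not cover the two mixed forms of open inference of \cite{Bo01}, which
depend on the whole set of stable models of a completion.  We leave
open when finite completions suffice for those.

\end{document}
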